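# The best Gaussian surrogate for Poisson intensity estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transform methods replace $N$ Poisson counts by a model of the form "function of the intensity plus Gaussian white noise". We measure such a model by its *distortion*, a ratio of two noise variances. At the larger variance, the counts can match the Hellinger risk of every Gaussian estimator. At the smaller, the Gaussian model can match the risk of every estimator based on the counts. Risks are matched at all intensities simultaneously, up to a constant factor and a stated remainder. We find the least distortion over all transformations, pointwise or not.

For intensities in a fixed interval $[m,M]$, with $m>0$ and $\rho=M/m$, the infimum is $(\rho\log\rho-\rho+1)/(\rho-1-\log\rho)$, whether the remainder is zero or $o(N)$. We obtain the corresponding exact values for Gamma and negative binomial noise of known shape. For Poisson intensities bounded only from below, by $m_N=o(\log N)$, and with a bounded remainder, the least distortion is asymptotic to $\log\{\log N/\max(m_N,1/N)\}$. In each case the classical variance stabilizing transformation is optimal.

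The Gaussian model underlying the wavelet-Fisz algorithm has distortion at least $4\rho/13$ on $[m,M]$. All these results are worst-case comparisons as $N\to\infty$, and they do not supply fast algorithms.

**Keywords:** Poisson process, variance stabilizing transform, wavelet-Fisz transform, comparison of experiments, mutual information

## 1 Introduction

A common way to estimate the mean $\Lambda=(\lambda_1,\dots,\lambda_N)$ of a vector $V$ of independent Poisson counts is to transform the counts and pass them to a Gaussian denoiser. The classical transformation is the square root, applied to each bin separately (Anscombe, 1948). Fryźlewicz and Nason (2002) enlarged the set of candidates. Their wavelet-Fisz transform $\mathcal F$ is a nonlinear map of the whole vector, and their algorithm treats $\mathcal FV$ as $\mathcal F\Lambda$ plus white noise of variance one. They justify this for constant intensities, report better normalization than with the square root, and propose the same approach for Gamma, binomial and negative binomial noise. Fryzlewicz (2018) gives another multiscale transform. Once all maps of the vector are admitted, one may ask how close Poisson estimation can be brought to a Gaussian problem, and which map comes closest.

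The existing theory treats particular transformations or particular classes of signals. Efron (1982) studies transformations of one variable, and Brown, Cai and Zhou (2010) prove optimal rates for pointwise transformations after binning. Nussbaum (1996), Grama and Nussbaum (1998) and Brown et al. (2004) establish Le Cam equivalence with Gaussian models when the smoothness exceeds $1/2$. Ray and Schmidt-Hieber (2016, 2018) find the order of the Le Cam distance to the square-root model and show that equivalence fails for small intensities. Teh and Polyanskiy (2023) compare one-dimensional Poisson and Gaussian mixtures in total variation. Arias-Castro and Wang (2015) show that the two models have the same sparse detection boundary when the intensities are much larger than $\log N$. We know of no earlier result that optimizes over all Gaussian shift models.

In this article we carry out that optimization, with no smoothness assumption. We place the counts between two copies of one Gaussian model, a noisier and a cleaner one, and call the ratio of the two variances the distortion. The main findings are the following.

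1. On a fixed range $[m,M]$ with $m>0$, the least distortion is the ratio of the two Kullback–Leibler divergences between the noise laws at $m$ and $M$. This holds for Poisson noise, and for Gamma and negative binomial noise of known shape.
2. The lower bound in item 1 applies to every map, and needs only a comparison of limiting risks per bin.
3. For Poisson intensities with no upper bound, and with a bounded remainder in the total risk, the least distortion is asymptotic to $\log\log N$ above a fixed positive background. It is asymptotic to $\log N$ without a background. It is bounded exactly when the background is at least of order $\log N$.
4. The classical pointwise transformations achieve these values in the limit. The wavelet-Fisz model has distortion at least of order $M/m$, against an optimum of order $\log(M/m)$ for large $M/m$.

Our upper bounds use the information identities of Guo, Shamai and Verdú (2005, 2008), in the spirit of the channel orderings of Körner and Marton (1977). Shende and Wagner (2017) study those orderings between two Poisson channels. The lower bound is the main difficulty, because nothing is assumed about the map. It combines sparse codes (Verdú, 1990), dependent random choice (see Fox and Sudakov, 2011) and an isoperimetric argument of the kind used by Tillich and Zémor (2004).

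Section 2 defines the distortion and gives the formula for a bounded range. Section 3 treats unbounded intensities and the wavelet-Fisz model. Section 4 evaluates the formulae on some standard ranges, and Section 5 concludes. The proofs are in the appendix.

## 2 The distortion of a transformation

### 2.1 The Definition

Let $V_i\sim P_{\lambda_i}$ be independent, where $P_x$ has mean $x$ and $\Lambda$ lies in a set $\Theta_N\subset[0,\infty)^N$. Write $K(x,y)$ for the Kullback–Leibler divergence $\mathrm{KL}(P_x\|P_y)$. For Poisson noise it equals
$$\ell(x,y)=x\log(x/y)-x+y .$$
The risk of an estimator is
$$R(\hat\Lambda,\Lambda)=\mathbb E\,\big\|\sqrt{\hat\Lambda}-\sqrt\Lambda\big\|^2,$$
with roots taken bin by bin. On a fixed range $[m,M]$ with $m>0$, ordinary squared error would give the same results.

A *surrogate* is any sequence of maps $g=g_N:\Theta_N\to\mathbb R^{d_N}$. It stands for the observation $g(\Lambda)+Z$, where $Z$ is standard Gaussian. The dimension $d_N$ is free and no regularity is required. Redundant multiscale transforms are therefore included, as is any known nonsingular noise covariance that does not depend on $\Lambda$.

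We say that an observation $A$ *matches* an observation $B$ *with remainder* $r_N$ if there is a constant $C$ with the following property. For all large $N$ and every estimator $\tilde\Lambda$ based on $B$, some estimator $\hat\Lambda$ based on $A$ satisfies
$$R(\hat\Lambda,\Lambda)\le C\{R(\tilde\Lambda,\Lambda)+r_N\}\qquad\text{for all }\Lambda\in\Theta_N. \tag{1}$$
Oracle inequalities, adaptive rates and minimax upper bounds over any subset of $\Theta_N$ then pass from $B$ to $A$, up to $C$ and $r_N$. Minimax lower bounds pass from $A$ to $B$.

A surrogate is *safe* if $V$ matches $g(\Lambda)+Z$. It *achieves distortion* $D_N$ if it is safe and $\sqrt{D_N}\,g(\Lambda)+Z$ matches $V$.

### 2.2 An Example — One Peak or One Hole

Take $Q$ runs of $k$ bins, with $k$ large. Suppose one run has intensity $M$ and the others have $m<M$. To first order, the counts locate this peak when $\log Q<kK(M,m)$. If one run has intensity $m$ and the others have $M$, they locate this hole when $\log Q<kK(m,M)$. For large $\rho=M/m$, the two Poisson divergences are about $M\log\rho$ and $M$. A surrogate that applies the same function to each bin has a single threshold for both problems, so it must distort one of them.

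A multiscale map can treat the two problems differently. For a peak in a single bin, the nonzero orthonormal Haar details of $\mathcal F\Lambda$ have sizes
$$\frac{M-m}{\sqrt{M+(2^j-1)m}},\qquad j=1,\dots,\log_2N .$$
For a hole, $m$ and $M$ are exchanged in the denominator. When $\rho$ is large and $N\ge\rho$, the two sums of squares are of order $M\log\rho$ and $M$. Thus the wavelet-Fisz transform reproduces an asymmetry that no such pointwise map can. This suggests that a well-designed map of the whole vector might have smaller distortion. The next result shows that none has.

### 2.3 The Formula

We consider Poisson noise, and negative binomial and Gamma noise with known shape $r$. The variances at mean $x$ are $x$, $x+x^2/r$ and $x^2/r$. The classical variance stabilizing transformations are, respectively,
$$h(x)=2\sqrt x,\qquad h(x)=2\sqrt r\,\operatorname{arcsinh}\sqrt{x/r},\qquad h(x)=\sqrt r\log x .$$

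**Theorem 2.1** *Fix one of these families and $0<m<M<\infty$. Let $\Theta_N=[m,M]^N$ and*
$$\sigma_+^2=\frac{\{h(M)-h(m)\}^2}{2K(m,M)},\qquad \sigma_-^2=\frac{\{h(M)-h(m)\}^2}{2K(M,m)},\qquad \Delta=\frac{\sigma_+^2}{\sigma_-^2}=\frac{K(M,m)}{K(m,M)} .$$

*(i) For fixed $\sigma>\sigma_+$, $V$ matches $h(\Lambda)+\sigma Z$. For fixed $0<\sigma<\sigma_-$, $h(\Lambda)+\sigma Z$ matches $V$. Both statements hold with remainder zero. Hence every distortion $D>\Delta$ is achieved by a multiple of $h$.*

*(ii) If any surrogate achieves distortion $D_N$ with remainder $o(N)$, then $\liminf D_N\ge\Delta$.*

In particular, neither threshold in (i) can be improved. With $\rho=M/m$,
$$\Delta_{\rm Poisson}=\frac{\rho\log\rho-\rho+1}{\rho-1-\log\rho},\qquad \Delta_{\rm Gamma}=\frac{\rho-1-\log\rho}{\log\rho-1+1/\rho}. \tag{2}$$
For large $\rho$ these behave like $\log\rho$ and $\rho/\log\rho$. The Poisson value depends only on $\rho$, so multiplying all intensities by a large constant does not reduce it.

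The proof of (ii) uses no special property of the three families. For any noise family it gives $\liminf D_N\ge K(y,x)/K(x,y)$, for all $x,y\in[m,M]$ at which both divergences are positive and finite. This covers binomial noise, for which we do not determine the optimum.

## 3 Poisson intensity estimation

In this section the noise is Poisson and the remainder in (1) is $r_N=1$.

### 3.1 Intensities with no upper bound

If $M=\infty$, formula (2) is infinite. The data nevertheless confine each $\sqrt{\lambda_i}$ to an interval whose length is of order $\sqrt{\log N}$, and this limits the range that matters. For a background level $m_N\ge0$, put
$$\bar m_N=\max(m_N,1/N),\qquad T_N=\log\frac{\log N}{\bar m_N}.$$

**Theorem 3.1** *Let $\Theta_N=[m_N,\infty)^N$, and suppose in (i) and (ii) that $m_N/\log N\to0$.*

*(i) Fix $\epsilon\in(0,1)$. The counts match $2\sqrt\Lambda+\sigma Z$ when $\sigma^2=2+\epsilon$, and are matched by it when $\sigma^2=(2-\epsilon)/T_N$.*

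*(ii) If any surrogate achieves distortion $D_N$, then $\liminf D_N/T_N\ge1$.*

*(iii) For an arbitrary sequence $m_N$, bounded distortion is achievable if and only if $\liminf m_N/\log N>0$.*

The least distortion in (i) and (ii) is therefore asymptotic to $T_N$. This gives $\log\log N$ for a fixed positive background, $\gamma\log N$ for a background $N^{-\gamma}$ with $0<\gamma\le1$, and $\log N$ for no background.

The second half of (i) is also a general source of lower bounds. For any class of intensities above a fixed positive background, a Gaussian minimax lower bound at variance $(2-\epsilon)/\log\log N$ is a Poisson lower bound, up to a constant factor and an additive constant.

### 3.2 The wavelet-Fisz model

Let $N=2^J$. For a dyadic block $I$ with halves $I^-$ and $I^+$, let $S_I=\sum_{i\in I}\lambda_i$. In the orthonormal Haar basis, $\mathcal F\Lambda$ has detail coefficients
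$$f_I=\frac{S_{I^-}-S_{I^+}}{\sqrt{S_I}}\qquad(f_I=0\text{ if }S_I=0)$$
and scaling coefficient $S/\sqrt N$, where $S$ is the total intensity. The variance of the scaling coefficient is not stabilized, so we also consider the map $\mathcal F^*$ in which it is replaced by $2\sqrt S$.

**Proposition 3.2** *(i) Let $\Theta_N=[m,M]^N$ with fixed $0<m<M$. If a multiple $\alpha_N\mathcal F$ or $\alpha_N\mathcal F^*$ achieves distortion $D_N$, then $\liminf D_N\ge4M/(13m)$.*

*(ii) Let $\Theta_N=[0,\infty)^N$. The surrogate $\mathcal F^*/\sigma_N$ is safe if $\liminf\sigma_N^2/J>1/2$, and is not safe if $\liminf\sigma_N^2/J<1/2$.*

Part (i) arises because a dim bin next to a bright one is normalized by the bright one. In part (ii), an isolated peak is counted once at each of the $J$ scales, each time with independent noise. The variance at which all Gaussian risk bounds become valid for unrestricted intensities is thus asymptotic to $\frac12\log_2N$, although the nominal variance is one.

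## 4 Application to standard intensity ranges

Table 1 evaluates the bounds for three Poisson ranges used in the simulations of Fryźlewicz and Nason (2002).

**Table 1:** Critical variances for $2\sqrt\Lambda$, the least distortion, and the lower bound for the wavelet-Fisz model (rounded).

| Range $[m,M]$ | $\sigma_-^2$ | $\sigma_+^2$ | $\Delta$ | $4M/(13m)$ |
|---|---|---|---|---|
| $[3,\ 18.6]$ | 0.73 | 1.32 | 1.81 | 1.91 |
| $[1/8,\ 8]$ | 0.48 | 1.67 | 3.45 | 19.7 |
| $[1/128,\ 128]$ | 0.23 | 1.97 | 8.71 | 5041 |

These are limits as $N\to\infty$, taken over all intensities in the range and all estimators. They concern the model $\mathcal F\Lambda+Z$ and not the actual law of $\mathcal FV$. They are consistent with the good performance of the wavelet-Fisz algorithm on particular signals of length 1024.

## 5 Conclusions

We have determined how closely a Gaussian shift model can reproduce the risks of Poisson intensity estimation, in the sense of (1). On a bounded range the answer is the asymmetry of the Kullback–Leibler divergence between the two ends, and the same holds for Gamma and negative binomial noise. Above a background of order $o(\log N)$, the Poisson answer is asymptotic to $T_N$. In neither setting does a multiscale map improve on the pointwise one. Any advantage in distortion must come from restricting the signals or the estimators.

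**Future ideas.** The exact constant is open for a background proportional to $\log N$, and for binomial noise. It would also be useful to identify classes of signals on which a multiscale map has smaller distortion than every pointwise map. Section 2.2 suggests isolated features on a flat background as a first case.

## Appendix: Proofs

Throughout, $\theta=\sqrt\Lambda$. The variance of a random vector means the sum of the variances of its coordinates.

### Lemmas for the upper bounds

**Lemma A.1** *Consider $V$ in one of the three families, or a Gaussian surrogate. Let $\phi:\Theta_N\to[0,\infty]$. If every finitely supported prior $\pi$ has Bayes risk at most $\int\phi\,d\pi$, then some estimator has risk at most $\phi$ on $\Theta_N$.*

*Proof.* This is the usual minimax argument. We estimate $\theta$ and discard the points where $\phi=\infty$. Let $E_{\Lambda,\eta}$ be the set of estimators with risk at most $\phi(\Lambda)+\eta$ at $\Lambda$, where $\eta>0$.

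On a finite set of intensities, the vectors that dominate some risk vector form a convex set. If this set omitted $\phi+\eta$, a separating hyperplane would give a prior with Bayes risk at least $\int\phi\,d\pi+\eta$. So the sets $E_{\Lambda,\eta}$ have the finite intersection property.

If the sample space is countable, Fatou's lemma shows that these sets are closed in the compact space of maps into $[0,\infty]^N$. Infinite values occur only on null events and can be reset to zero. In the remaining cases all the laws are mutually absolutely continuous. For a fixed $\Lambda_0$, the sets $E_{\Lambda,\eta}\cap E_{\Lambda_0,1}$ are then bounded, closed and convex in the $L^2$ space of the law at $\Lambda_0$, hence weakly compact. In either case the sets have a common point. ∎

It therefore suffices to prove (1) for Bayes risks under finitely supported priors. Fix such a prior and two vector functions $u(\Lambda)\ge0$ and $g(\Lambda)$. Given $\Lambda$, run independent Poisson processes with rates $u_j$, and an independent Brownian motion with drift $\sqrt2\,g$. Let $\mathcal G_{s,t}$ be generated by the Poisson processes up to time $s$ and the Brownian motion up to time $t$. By sufficiency, this amounts to observing counts with mean $su$ together with $\sqrt{2t}\,g+Z$. Define
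$$F(s,t)=I(\Lambda;\mathcal G_{s,t}),\qquad e(s,t)=\sum_j\mathbb E\,\ell\big(u_j,\mathbb E[u_j|\mathcal G_{s,t}]\big),\qquad v(s,t)=\mathbb E\operatorname{Var}(g|\mathcal G_{s,t}),$$
where $I$ denotes mutual information. The function $F$ is nondecreasing in each argument. The functions $e$ and $v$ are Bayes risks, because the conditional mean minimizes both losses, so they are nonincreasing.

**Lemma A.2** *$F$ is continuously differentiable, with $\partial_sF=e$ and $\partial_tF=v$.*

*Proof.* Guo, Shamai and Verdú (2005) prove, for square-integrable $X$, that
$$\frac{d}{d\gamma}I(X;\sqrt\gamma X+Z)=\tfrac12\,\mathbb E\operatorname{Var}(X|\sqrt\gamma X+Z). \tag{3}$$
Applying (3) conditionally on the counts gives $\partial_tF=v$.

The Poisson identity is due to Guo, Shamai and Verdú (2008); see also Atar and Weissman (2012) and Gorle and Weissman (2026). We check it because some rates may vanish. Under a finite prior with mean rate $\bar u$, the information in an increment of duration $\delta$ is $\delta\sum_j\mathbb E\ell(u_j,\bar u_j)$, less the divergence of the mixture from the Poisson law with mean $\delta\bar u$. That divergence is at most the chi-square divergence
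$$\mathbb E\exp\Big\{\delta\sum_{j:\bar u_j>0}(u_j-\bar u_j)(u_j'-\bar u_j)/\bar u_j\Big\}-1=O(\delta^2),$$
where $u'$ is an independent copy of $u$. Apply this to the posterior given $\mathcal G_{s,t}$. Dominated convergence shows that the right derivative of $F$ in $s$ is $e$.

Finally, $F$, $e$ and $v$ are expectations of continuous functions of the posterior, and the laws of the sufficient statistics are continuous in total variation. All three functions are therefore continuous, which completes the proof. ∎

The next lemma is a bound of the kind suggested by the Hellinger theory of Birgé (2007). We need it for general maps and with the constant 2.

**Lemma A.3** *Let the noise be Poisson and fix $0<a<1$. A surrogate with $\|g(\Lambda)-g(\Lambda')\|^2\le2a\|\theta-\theta'\|^2$ for all $\Lambda,\Lambda'$ is safe with remainder zero.*

*Proof.* Use Lemma A.2 with $u=\Lambda$ and with $g/\sqrt{2a}$ in place of $g$. Put $w(s,t)=\mathbb E\operatorname{Var}(\theta|\mathcal G_{s,t})$. We must bound $w(1,0)$ by a multiple of $w_0=w(0,a)$. A variance is half the mean squared distance between two independent copies, so $v\le w$.

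Let $\omega$ and $\omega'$ be the square roots of the conditional means of $\Lambda$ given $\mathcal G_{s,t}$ and $\mathcal G_{s,t+a}$. Since $\ell(x,y)\ge(\sqrt x-\sqrt y)^2$,
$$e(s,t)-e(s,t+a)=\sum_i\mathbb E\,\ell(\omega_i'^2,\omega_i^2)\ge\mathbb E\|\omega'-\omega\|^2 .$$
If $\mu=\mathbb E[\theta|\mathcal G_{s,t+a}]$, then $(\omega_i'-\mu_i)^2\le\omega_i'^2-\mu_i^2$. Hence $\mathbb E\|\theta-\omega'\|^2\le2w(s,t+a)\le2w_0$. Fix $b\in(a,1)$ and put $c=2b/(1-b)$. From
$$\|\theta-\omega\|^2\le\|\omega'-\omega\|^2/b+\|\theta-\omega'\|^2/(1-b)$$
we obtain $e(s,t)-e(s,t+a)\ge b\,w(s,t)-cw_0$.

Now let $G(s,t)=F(s,t+a)-F(s,t)\ge0$. We have
$$G(0,a)\le aw_0,\qquad \partial_sG\le cw_0-bw,\qquad \partial_tG\ge-w .$$
Along the line $t=a-bs$, from $(0,a)$ to $(a/b,0)$, the derivative of $G$ in $s$ is at most $cw_0$. From there to $(1,0)$ it is at most $cw_0-b\,w(1,0)$. Therefore
$$0\le G(1,0)\le(a+c)w_0-(b-a)\,w(1,0).\qquad ∎$$

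### Proof of 2.1(i)

Put $c_-=1/(2\sigma_+^2)$ and $c_+=1/(2\sigma_-^2)$.

*Step 1.* We show that
$$c_-\{h(x)-h(y)\}^2\le K(x,y)\le c_+\{h(x)-h(y)\}^2\qquad(x,y\in[m,M]). \tag{4}$$
Let $\psi(z)$ be the logarithm of the standard deviation at mean $h^{-1}(z)$. Up to additive constants, it is $\log z$, $\log\sinh(z/\sqrt r)$ or $z/\sqrt r$ in the three families.

Take $x<y$, and put $\alpha=h(x)$ and $\beta=h(y)$. In a natural exponential family with variance function $\mathsf V$,
$$K(y,x)=\int_x^y\frac{y-\mu}{\mathsf V(\mu)}\,d\mu,\qquad K(x,y)=\int_x^y\frac{\mu-x}{\mathsf V(\mu)}\,d\mu .$$
After a change of variables these equal $(\beta-\alpha)^2\iint_{0<p<q<1}e^{\pm\Psi}\,dp\,dq$, respectively, where
$$\Psi=\psi(z_q)-\psi(z_p)\ge0,\qquad z_p=\alpha+p(\beta-\alpha).$$

Since $\psi'$ is positive and nonincreasing, $\partial_\alpha\Psi=(1-q)\psi'(z_q)-(1-p)\psi'(z_p)\le0$. Also $\partial_\beta\Psi=q\psi'(z_q)-p\psi'(z_p)\ge0$, because $(z-\alpha)\psi'(z)$ is nondecreasing for $z\ge\alpha$. For Gamma noise this is immediate. In the other two cases, $(z-\alpha)/z$ and $z\psi'(z)$ are both nonnegative and nondecreasing. So $\Psi$ is largest when $(x,y)=(m,M)$, and (4) follows.

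*Step 2.* An observation from $P_x$ is the sum of the points of a Poisson process with mean measure $\nu_x$. In the three families,
$$\nu_x=x\delta_1,\qquad \nu_x(\{j\})=\frac rj\Big(\frac x{x+r}\Big)^j\ \ (j\ge1),\qquad \nu_x(dz)=\frac rz\,e^{-rz/x}dz\ \ (z>0).$$
The sum is sufficient for the process, and $\nu_x$ increases with $x$. Record the numbers of points in finitely many disjoint cells of finite measure. These are Poisson counts whose means $u_j(x)$ are nondecreasing in $x$.

Refine and extend the cells so that they generate the Borel sets. The Bayes risk based on the cell counts then tends to that based on $V$, by martingale convergence. The divergence $\sum_j\ell(u_j(x),u_j(y))$ increases to $K(x,y)$.

Fix $0<c<c_-$. The prior involves only finitely many values of $x$. For fine enough cells, therefore,
$$\sum_j\ell(u_j(x),u_j(y))\ge c\{h(x)-h(y)\}^2 \tag{5}$$
for all these values. We apply Lemma A.2 to the cell counts of all the bins, with $g=h(\Lambda)$.

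*Step 3.* We show that $cv\le e\le c_+v$. Fix a bin and a posterior law for its mean $X$. Let $\Phi(x)=\sum_j\ell(u_j(x),\mathbb Eu_j(X))$, and let $\hat x=h^{-1}(\mathbb Eh(X))$. The optimality of the mean and (4) give
$$\mathbb E\Phi(X)\le\mathbb EK(X,\hat x)\le c_+\operatorname{Var}h(X).$$

For the other direction, let $0\le u\le u'$, $0<p<1$ and $z=pu+(1-p)u'$. Then
$$\min_{z'}\{p\,\ell(u,z')+(1-p)\ell(u',z')\}\ge p(1-p)\,\ell(u,u').$$
Indeed, for $u<u'$ the left side is $p(1-p)(u'-u)^2$ times the second divided difference of $\xi\mapsto\xi\log\xi$ at $u,z,u'$. This divided difference decreases in $z$, and equals $\ell(u,u')/(u'-u)^2$ at $z=u'$.

Sum over the cells and use (5). For $x<y$ in the support of $X$,
$$\frac{\Phi(x)}{1-p}+\frac{\Phi(y)}p\ge c\{h(x)-h(y)\}^2 .$$
Taking the infimum over $p$ gives $\sqrt{\Phi(x)}+\sqrt{\Phi(y)}\ge\sqrt c\,|h(x)-h(y)|$. The intervals with centres $h(x)$ and radii $\sqrt{\Phi(x)/c}$ thus meet in pairs, so they have a common point $z_0$. Hence $\mathbb E\Phi(X)\ge c\,\mathbb E\{h(X)-z_0\}^2\ge c\operatorname{Var}h(X)$.

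*Step 4.* Let $a=1/(2\sigma^2)$. If $a<c_-$, take $c\in(a,c_-)$. By Step 3, $F$ does not decrease along the segment from $(0,a)$ to $(a/c,0)$. Therefore
$$(1-a/c)\,e(1,0)\le F(1,0)-F(a/c,0)\le F(1,a)-F(0,a)\le e(0,a),$$
which gives $(c-a)\,v(1,0)\le c_+v(0,a)$.

If $a>c_+$, then $F$ does not decrease along the segment from $(1,0)$ to $(0,c_+)$. Therefore
$$(a-c_+)\,v(0,a)\le F(0,a)-F(0,c_+)\le F(1,a)-F(1,0)\le a\,v(1,0).$$

Pass to the limit in the cells. On $[m,M]$, squared error in $h$ and squared error in the root agree up to constant factors. Lemma A.1 now gives both assertions. ∎

### Proof of 3.1(i)

The first assertion is Lemma A.3. For the second, use Lemma A.2 with $u=\Lambda$ and $g=\theta$. We start from
$$\ell(x^2,y^2)\le(x-y)^2\{2+2\log_+(x/y)\}. \tag{6}$$
To check (6), take $y=1$. The right side minus the left side vanishes at $x=1$, together with its derivative. Its second derivative is $-4\log x$ for $x<1$ and $6-4/x-2/x^2$ for $x>1$, and both are nonnegative.

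Let $t\ge1$, $\hat\theta=\mathbb E[\theta|\mathcal G_{s,t}]$ and $\delta=\theta-\hat\theta$. The vector $\sqrt2\,\theta+Z$ observed at time one is $\mathcal G_{s,t}$-measurable, so $\sqrt2\,\delta=\mathbb E[Z|\mathcal G_{s,t}]-Z$. By Jensen's inequality, $\mathbb Ee^{\delta_i^2/8}\le\mathbb Ee^{Z_i^2/4}=\sqrt2$.

Put $y_i=\max(\hat\theta_i,\sqrt{\bar m_N})$. Then
$$\ell(\theta_i^2,y_i^2)\le\delta_i^2\big\{2+2\log\big(1+|\delta_i|/\sqrt{\bar m_N}\big)\big\}+1/N .$$
This follows from (6) unless both $\theta_i$ and $\hat\theta_i$ are below $y_i$. In that case $y_i^2=1/N$ and the left side is at most $1/N$.

When $\delta_i^2>32\log N$, the first term on the right is at most a constant times $\delta_i^4$, and hence at most a constant times $N^{-2}e^{\delta_i^2/8}$. Summing over the bins gives, for all $t\ge1$,
$$e\le A_Nv+C_0,\qquad A_N=2+2\log\Big(1+\sqrt{32\log N/\bar m_N}\Big),$$
where $C_0$ is an absolute constant.

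Integrating along the segment from $(1,1)$ to $(0,1+A_N)$ gives $F(0,1+A_N)\ge F(1,1)-C_0\ge F(1,0)-C_0$. For $a>1+A_N$ it follows that
$$(a-1-A_N)\,v(0,a)\le F(0,a)-F(0,1+A_N)\le F(1,a)-F(1,0)+C_0\le a\,v(1,0)+C_0. \tag{7}$$
When $m_N/\log N\to0$ we have $A_N=T_N+O(1)$ and $T_N\to\infty$. Take $a=2/\sigma^2=T_N/(1-\epsilon/2)$ and apply Lemma A.1. ∎

### Lemmas for the lower bounds

Call a sequence of finite families of intensities *decodable* from an observation if the true member can be identified with maximal error probability tending to zero. We use two standard facts.

**(F1)** Suppose the losses between distinct members lie in $[W,4W]$, and $A$ matches $B$ with remainder $o(W)$. Then decodability from $B$ implies decodability from $A$. Indeed, the decoder has risk $o(W)$, and so does the estimator that matches it. Rounding that estimator to the nearest member fails only if its loss is at least $W/4$.

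**(F2)** (Fano's inequality.) Suppose a decodable family has $H\to\infty$ members, whose laws all have divergence at most $L$ from a single law. Then $L\ge(1-o(1))\log H$.

**Lemma A.4** *Let $X(u)$ and $X'(u')$ be vectors indexed by two finite sets. Let $\tau\ge2$ be an integer and $0<\eta<1$. Suppose each of $X$ and $X'$ has variance at least $v_0$ under the uniform law on every subset of density at least $\eta^\tau/2$. Then, for independent uniform $u$ and $u'$,*
$$\mathbb P\{\|X(u)-X'(u')\|^2<2(1-2/\tau)v_0\}<\eta .$$

*Proof.* Call a pair close if it satisfies the inequality inside the braces, and suppose that close pairs have probability at least $\eta$. Draw $u_1,\dots,u_\tau,u_1',\dots,u_\tau'$ independently. Let $E$ be the event that all $\tau^2$ pairs $(u_i,u_j')$ are close. Two applications of Jensen's inequality give $\mathbb P(E)\ge\eta^{\tau^2}$.

Given $E$ and the $u_j'$, the $u_i$ are independent and uniform on the set of indices close to every $u_j'$. Conditionally on $E$, this set has density below $\eta^\tau/2$ with probability at most $(\eta^\tau/2)^\tau/\mathbb P(E)\le2^{-\tau}$. The empirical variance of the $X(u_i)$ thus has conditional mean at least
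$$(1-1/\tau)(1-2^{-\tau})v_0\ge(1-2/\tau)v_0 .$$
The same holds for the $X'(u_j')$. But the average of the $\tau^2$ squared distances is at least the sum of the two empirical variances. This contradicts the definition of $E$. ∎

**Lemma A.5** *Let $0<\epsilon<1$. Let $x_1,\dots,x_H$ be at mutual distances at least $d$, where $\log H\le(1-\epsilon)^3d^2/4$. For at least $\epsilon H/2$ indices $j$, the nearest-point rule recovers $j$ from $x_j+Z$ with error probability at most $(2/\epsilon)\exp(-\epsilon^2d^2/16)$.*

*Proof.* Let $U$ be a uniform index, observe $(1-\epsilon)x_U+Z$, and draw $U'$ from the posterior. The mean posterior variance of $x_U$ is at least $\frac12d^2\,\mathbb P(U'\ne U)$. By (3) and monotonicity,
$$\log H\ge\tfrac14(1-\epsilon)^2d^2\,\mathbb P(U'\ne U).$$
So $\mathbb P(U'=U)\ge\epsilon$. The nearest-point rule is the Bayes rule and succeeds at least as often.

Let $C_j$ be the Voronoi cell of $x_j$, translated by $-x_j$. We have shown that the average over $j$ of $\mathbb P\{Z\in(1-\epsilon)C_j\}$ is at least $\epsilon$. This probability is therefore at least $\epsilon/2$ for at least $\epsilon H/2$ indices.

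The cell $C_j$ is convex and contains the ball of radius $d/2$ about the origin. So $(1-\epsilon)C_j$ lies at distance at least $\epsilon d/2$ from the complement of $C_j$. The result follows from the inequality
$$\mathbb P(Z\in A)\,\mathbb P(Z\in B)\le\exp\{-\operatorname{dist}(A,B)^2/4\},$$
valid for all Borel sets $A$ and $B$ (Maurey, 1991). ∎

We now describe the main construction. Take two admissible levels $x\ne y$, and $n$ groups of $P$ bins. A configuration $c\in\{0,1,\dots,P\}^n$ gives level $y$ to bin $c_i$ of group $i$ whenever $c_i\ne0$. All other bins have level $x$. We write $g(c)$ for the surrogate at this intensity.

A *$\kappa$-code* is a subset of $\{1,\dots,P\}^k$ in which distinct words agree in at most $\kappa$ places, where $\kappa<k$. Each word agrees in more than $\kappa$ places with at most $\binom k{\kappa+1}P^{k-\kappa-1}$ words. By greedy selection, a set of words of density $\beta$ therefore contains a $\kappa$-code of size at least
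$$\beta P^{\kappa+1}\Big/\binom k{\kappa+1}. \tag{8}$$

**Lemma A.6** *Fix $0<\epsilon<1/10$ and put $\tau=\lceil1/\epsilon\rceil$. Along a sequence of values of $N$, let levels $x,y$ and integers $n,P,k,k',\kappa,Q,H$ be given, with $\kappa\le k/2$ and $k'\le2k$. Put $W=k(\sqrt x-\sqrt y)^2$. Assume the following.*

*(a) $nP\le N$, $Q\to\infty$, $H\to\infty$ and $r_N=o(W)$.*

*(b) All $\kappa$-codes of size $Q$, written on $k$ groups, are decodable from $V$, uniformly in the code.*

*(c) $Q\binom k{\kappa+1}H^{3\tau}\le P^{\kappa+1}$.*

*(d) There are sets $B_1,\dots,B_H$ of $k'$ groups each, with $|B_j\setminus B_l|\ge k$ for $j\ne l$. Moreover $\log H\ge(1+\epsilon)k'K(x,y)$.*

*If a surrogate achieves distortion $D_N$ with remainder $r_N$, then eventually along the sequence*
$$D_N\ge(1-7\epsilon)\frac{\log Q}{\log H}.$$

*Proof. Step 1: moving the peaks moves $g$.* Fix $k$ groups, and fix the configuration on the other groups. Let $\mathcal A$ be a set of words on the $k$ groups, of density at least $H^{-2\tau}/2$. Let $z$ and $v_{\mathcal A}$ be the mean and variance of $g$ under the uniform law on $\mathcal A$.

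By Markov's inequality, at least a fraction $\epsilon/2$ of $\mathcal A$ satisfies $\|g-z\|^2\le(1+\epsilon)v_{\mathcal A}$. For large $N$ these words have density at least $H^{-3\tau}$. By (8) and (c), they contain a $\kappa$-code of size $Q$.

The losses between the words of this code lie in $[W,2W]$. By (b) and (F1), the code is decodable from $\sqrt{D_N}\,g+Z$. Applying (F2), with the Gaussian law centred at $\sqrt{D_N}\,z$, gives
$$\tfrac12D_N(1+\epsilon)v_{\mathcal A}\ge(1-o(1))\log Q .$$
The error term is uniform in all the choices made. So, for large $N$, every such $\mathcal A$ satisfies
$$v_{\mathcal A}\ge v_0:=2(1-2\epsilon)\frac{\log Q}{D_N}.$$

*Step 2: moving the holes moves $g$.* Draw $c$ uniformly from $\{1,\dots,P\}^n$. Let $c^{(j)}$ be $c$ with its entries in $B_j$ replaced by zero.

For $j\ne l$, choose sets $A\subset B_l\setminus B_j$ and $A'\subset B_j\setminus B_l$ of size $k$, and condition on the entries of $c$ outside $A\cup A'$. Then $g(c^{(j)})$ depends only on the entries in $A$, and $g(c^{(l)})$ only on those in $A'$. Step 1 applies to both functions. Lemma A.4 with $\eta=H^{-2}$ gives
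$$\mathbb P\{\|g(c^{(j)})-g(c^{(l)})\|<d\}<H^{-2},\qquad d^2:=4(1-2\epsilon)^2\frac{\log Q}{D_N}.$$
By the union bound, there is a $c$ for which the $H$ points $g(c^{(j)})$ are at mutual distances at least $d$. Fix this $c$.

*Step 3: the data cannot find the holes.* Suppose that $\log H\le(1-\epsilon)^3d^2/4$ along a subsequence. Then $d\to\infty$. By Lemma A.5, a subfamily of at least $\epsilon H/2$ of the $c^{(j)}$ is decodable from $g+Z$. The losses between its members lie in $[2W,4W]$. Since $g$ is safe, (F1) shows that the subfamily is decodable from $V$.

The law of $V$ under each $c^{(j)}$ has divergence $k'K(x,y)$ from its law under $c$. Thus (F2) gives $k'K(x,y)\ge(1-o(1))\log H$, contrary to (d). Eventually, therefore,
$$\log H>(1-\epsilon)^3(1-2\epsilon)^2\frac{\log Q}{D_N}\ge(1-7\epsilon)\frac{\log Q}{D_N}.\qquad ∎$$

### Proof of 2.1(ii)

Fix $x,y\in[m,M]$ such that $K_1=K(y,x)$ and $K_0=K(x,y)$ are positive and finite. By the variational formula for divergence, there is a bounded function $f$ with $\mathbb E_xe^f\le1$ and $\mathbb E_yf>(1-\epsilon)K_1$. Choose $\zeta\in(0,\epsilon]$ with $\zeta\sup|f|\le\epsilon K_1$, and put
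$$\kappa=\lfloor\zeta k\rfloor,\qquad k'=k+\kappa,\qquad Q=\lfloor e^{(1-3\epsilon)kK_1}\rfloor,\qquad H=\lceil e^{(1+\epsilon)k'K_0}\rceil .$$

To decode, accept a word if the sum of $f(V_i)$ over its $k$ marked bins is at least $(1-\epsilon)kK_1$. The true word is accepted with probability tending to one. Any other word shares at most $\kappa$ marked bins with it. By Markov's inequality for the exponential of the sum, that word is accepted with probability at most $e^{-(1-2\epsilon)kK_1}$. The union bound gives (b).

The numbers $Q$, $H$ and $2^{k'}$ grow exponentially in $k$ at rates that do not depend on $P$, while $\kappa+1\ge\zeta k$. A sufficiently large constant $P$ therefore gives both (c) and $P^{\kappa+1}\ge2^{k'}H$.

By (8), there is then a $\kappa$-code of $H$ words of length $k'$. Index $n=k'P$ groups by $\{1,\dots,k'\}\times\{1,\dots,P\}$, and let the $B_j$ be the graphs of these words. This gives (d).

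Finally, take $k=\lfloor N/(2P^2)\rfloor$. Then $nP\le N$ and $W$ is of order $N$, so (a) holds for any remainder $o(N)$. Lemma A.6 yields
$$\liminf D_N\ge\frac{(1-7\epsilon)(1-3\epsilon)}{(1+\epsilon)^2}\,\frac{K_1}{K_0}.$$
Let $\epsilon\to0$, and take $x=m$ and $y=M$. ∎

### Proof of 3.1(ii) and (iii)

Write $T=T_N$ and $x=\bar m_N=e^{-T}\log N$. It suffices to work along a subsequence on which $T\to\infty$ and $T/\log N\to\gamma\in[0,1]$. In both cases below, $y>x$ and $L:=ky\to\infty$. We take
$$k'=k,\qquad H=\lceil e^{(1+\epsilon)L}\rceil,\qquad n=Hk,$$
with disjoint sets $B_j$. Condition (d) holds because $\ell(x,y)\le y$. In both cases $x/y\to0$, so $W\sim L\to\infty$.

*Case $\gamma=0$.* Put
$$y=\frac{\log N}{T^3},\qquad \varrho=\frac yx=\frac{e^T}{T^3},\qquad k=\Big\lceil y^{-1}\sqrt{(\log N)/T}\Big\rceil,\qquad \kappa=0 .$$
Then $L\to\infty$, $k\le T^3+1$ and
$$LT\le\sqrt{T\log N}+T^{-2}\log N=o(\log N).$$
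Let $Q=\lfloor\varrho^{(1-2\epsilon)L}\rfloor$ and $P=QkH^{3\tau}$. Condition (c) holds by construction, and $nP=N^{o(1)}$ gives (a).

Accept a word if its marked bins contain at least $(1-\epsilon)L$ counts in total. For the true word this total is Poisson with mean $L$, so it is accepted with probability tending to one. For any other word the total $X$ is Poisson with mean $L/\varrho$, so $\mathbb E\varrho^X\le e^L$. The probability of accepting some wrong word is at most
$$Qe^L\varrho^{-(1-\epsilon)L}\le(e\varrho^{-\epsilon})^L\to0 .$$
This proves (b). Moreover $\log Q/\log H\sim(1-2\epsilon)T/(1+\epsilon)$.

*Case $\gamma>0$.* Here $x=N^{-\gamma+o(1)}$. Put
$$y=\epsilon,\qquad k=\lceil\sqrt{\log N}\rceil,\qquad \kappa=\lfloor(1-\epsilon)\epsilon k\rfloor,\qquad P=\lfloor N^{(1-\epsilon)\gamma}\rfloor,\qquad Q=\lfloor P^{(1-\epsilon)\kappa}\rfloor .$$
Since $2^kH^{3\tau}=N^{o(1)}$, conditions (a) and (c) hold.

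As $kPx\to0$, all unmarked bins in the $k$ groups are empty with probability tending to one. Each marked bin is occupied with probability $1-e^{-\epsilon}>(1-\epsilon)\epsilon$, so more than $\kappa$ of them are occupied with probability tending to one. On these two events the word is identified, which proves (b). Moreover $\log Q/\log H\sim(1-\epsilon)^3T/(1+\epsilon)$.

In both cases, Lemma A.6 with $\epsilon\to0$ gives (ii).

If $\liminf m_N/\log N=0$, the same argument along a subsequence shows that $D_N$ is unbounded. If $\liminf m_N/\log N>0$, then $A_N$ is bounded, and (7) together with Lemma A.3 gives bounded distortion. This proves (iii). ∎

### Proof of 3.2

*(i)* Take two quadruples of intensities $a_0$ and $a_1$ with the same sum. Let $K_*$ be the divergence of the Poisson law at $a_1$ from that at $a_0$. Let $w_*$ be the squared distance between their three detail coefficients. Changing a dyadic quadruple from $a_0$ to $a_1$ alters no other coefficient of $\mathcal F$ or $\mathcal F^*$.

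Take $Q$ disjoint runs of $k$ quadruples. Put one run in state $a_1$ and all other quadruples in state $a_0$. Let $\log Q\sim Rk$ for a fixed $R>0$, and let $k\to\infty$ slowly enough that $4kQ\le N$. The divergence per quadruple is $K_*$ for the counts and $\alpha^2w_*/2$ for the surrogate with multiplier $\alpha$.

If this divergence exceeds $R$ by a fixed margin, thresholding the likelihood ratio of each run decodes the family. If it falls below $R$ by a fixed margin, (F2) rules out decoding. By (F1), we conclude that
$$\limsup\alpha_N^2\le\frac{2K_*}{w_*}\le\liminf D_N\alpha_N^2 . \tag{9}$$

For the quadruples $(M,M-\delta,M,M)$ and $(M-\delta,M,M,M)$, we have $K_*\sim\delta^2/M$ and $w_*\sim2\delta^2/M$ as $\delta\to0$. So (9) gives $\limsup\alpha_N^2\le1$.

For $(M,m+\delta,M,m)$ and $(M,m,M,m+\delta)$, we have $K_*\sim\delta^2/m$. The derivative of $(M-\xi)/\sqrt{M+\xi}$ is at most $3/(2\sqrt M)$ in absolute value. Each of the two fine coefficients therefore changes by at most $3\delta/(2\sqrt M)$. The coarse one changes by at most $2\delta/\sqrt{2M}$. Thus $w_*\le13\delta^2/(2M)$, and (9) gives $\liminf D_N\alpha_N^2\ge4M/(13m)$. The two bounds together prove (i).

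*(ii)* Put $R_I=\sqrt{S_I}$, and write $R_{I^-}=R_I\cos\varphi_I$ and $R_{I^+}=R_I\sin\varphi_I$. Then $f_I=R_I\cos2\varphi_I$. Differentiate along a segment of vectors $\theta$ with positive entries. We have
$$\dot R_{I^-}^2+\dot R_{I^+}^2=\dot R_I^2+R_I^2\dot\varphi_I^2,\qquad \dot f_I^2\le\dot R_I^2+4R_I^2\dot\varphi_I^2 .$$
Let $R_0=\sqrt S$. The first relation gives $\dot R_0^2+\sum_IR_I^2\dot\varphi_I^2=\|\dot\theta\|^2$. It also gives $\sum\dot R_I^2\le\|\dot\theta\|^2$ at each of the $J$ scales. Hence
$$4\dot R_0^2+\sum_I\dot f_I^2\le(J+4)\|\dot\theta\|^2 .$$
By continuity, $\|\mathcal F^*\Lambda-\mathcal F^*\Lambda'\|^2\le(J+4)\|\theta-\theta'\|^2$ on all of $\Theta_N$. Lemma A.3 proves the first assertion.

Now suppose that $\sigma_N^2\le(1-\epsilon)J/2$ along a subsequence. Let $J_0=\lfloor\sqrt J\rfloor$, and split the bins into $H=2^{J_0}$ equal dyadic blocks. Give the first bin of each block intensity $L=(1-\epsilon/2)\log H$, and all other bins intensity zero. Member $j$ of the family is obtained by emptying block $j$.

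An occupied block contains $J-J_0$ detail coefficients equal to $\sqrt L$, and these vanish in the empty block. Their normalized sums in the surrogate are $H$ independent normal variables of unit variance. The mean is zero for the empty block and $\mu=\sqrt{(J-J_0)L}/\sigma_N$ for the others. Since $\liminf\mu^2/(2\log H)>1$, the smallest of these variables identifies the empty block with probability tending to one.

For the counts, each member has divergence $L$ from the configuration with no empty block. By (F2), the family is not decodable from $V$. All losses between distinct members equal $2L\to\infty$, so (F1) shows that the surrogate is not safe. ∎

## References

Anscombe, F. J. (1948). The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 35, 246–254.

Arias-Castro, E. and Wang, M. (2015). The sparse Poisson means model. arXiv:1505.01247.

Atar, R. and Weissman, T. (2012). Mutual information, relative entropy, and estimation in the Poisson channel. *IEEE Trans. Inform. Theory*, 58, 1302–1318.

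Birgé, L. (2007). Model selection for Poisson processes. *IMS Lecture Notes–Monograph Series*, 55, 32–64.

Brown, L. D., Cai, T. T. and Zhou, H. H. (2010). Nonparametric regression in exponential families. *Ann. Statist.*, 38, 2005–2046.

Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.*, 32, 2074–2097.

Efron, B. (1982). Transformation theory: how normal is a family of distributions? *Ann. Statist.*, 10, 323–339.

Fox, J. and Sudakov, B. (2011). Dependent random choice. *Random Structures Algorithms*, 38, 68–99.

Fryzlewicz, P. (2018). Likelihood ratio Haar variance stabilization and normalization for Poisson and other non-Gaussian noise removal. *Statist. Sinica*, 28, 2885–2901.

Fryźlewicz, P. and Nason, G. P. (2002). A wavelet-Fisz algorithm for Poisson intensity estimation. Preprint, University of Bristol.

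Gorle, A. and Weissman, T. (2026). Information, estimation, and prediction for discrete memoryless channels via Poissonization. arXiv:2610.27737.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields*, 111, 167–214.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51, 1261–1282.

Guo, D., Shamai, S. and Verdú, S. (2008). Mutual information and conditional mean estimation in Poisson channels. *IEEE Trans. Inform. Theory*, 54, 1837–1849.

Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*, North-Holland, 411–423.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.*, 1, 188–197.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 24, 2399–2430.

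Ray, K. and Schmidt-Hieber, J. (2016). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. arXiv:1608.01824.

Ray, K. and Schmidt-Hieber, J. (2018). Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. arXiv:1802.03425.

Shende, N. V. and Wagner, A. B. (2017). The stochastic-calculus approach to multi-receiver Poisson channels. arXiv:1708.04258.

Teh, A. and Polyanskiy, Y. (2023). Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735.

Tillich, J.-P. and Zémor, G. (2004). The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel. *IEEE Trans. Inform. Theory*, 50, 328–331.

Verdú, S. (1990). On channel capacity per unit cost. *IEEE Trans. Inform. Theory*, 36, 1019–1030.
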